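# Updating Weighted and Constrained Least Squares Problems with Cost and Accuracy Independent of the Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An active set method for least squares adds or removes one column at each step. When the rows carry very different weights, updating the orthogonal factorization can destroy the information in the light rows. We show that a problem with $m$ rows and $n$ columns can nevertheless be updated and solved again in $O(mn)$ operations per change, for arbitrary positive weights.

The method is deterministic and makes no rank decisions. It reaches accuracy $\varepsilon$ with numbers of $O(\log((m+n)/\varepsilon))$ bits, however many changes are made. Each computed solution has a small backward error in every row, measured against a scale assigned to that row. It also has a small forward error if a certain condition number, independent of the sizes of the weights, is at most $1/\varepsilon$.

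For problems with nonnegativity constraints we obtain an active set method that terminates in finite precision and costs $O(mn)$ operations per step. It has the same forward error bound and a mixed forward–backward error bound. The constant in the word length is large, so these are results about orders of growth.

## 1. INTRODUCTION

We study the following problem.

**Problem WNNLS**

$$
\text{minimize } f(x)=\sum_{i=1}^m w_i\,(b_i-a_i^Tx)^2
\quad\text{over}\quad
C=\{x\in\mathbb R^n: x_j\ge0 \text{ for } j>\ell\}. \tag{1}
$$

The $a_i^T$ are the rows of a real matrix $A$ of any rank, and $w_1\ge\dots\ge w_m>0$. Norms are Euclidean or spectral. We assume throughout that

$$\|A\|\le1,\qquad \|b\|\le1. \tag{2}$$

Any problem can be put in this form by dividing each nonzero row of $[A:b]$ by $\sqrt m$ times its length and adjusting its weight. A perturbation of $[A:b]$ of norm $\varepsilon$ then changes every original row by a relative amount at most $\sqrt m\,\varepsilon$.

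Haskell and Hanson [1] impose equality constraints by giving them a large weight in (1), and apply the active set method of Lawson and Hanson [2]. The efficiency of that method rests on updating a factorization as columns enter and leave. To keep the two weight classes apart during the updates, [1] uses special elimination orders, rank tolerances and the reclassification of rows. It gives no rounding error analysis of these devices. We ask whether any method can combine the cost of updating with error bounds independent of the weights, and we allow any number of weight classes.

Let $x(A,w,b)$ be the solution of (1) of least norm. Let $\kappa(A)$ be the least number that is a Lipschitz constant of $b\mapsto x(A,w,b)$ for all weights $w_1\ge\dots\ge w_m>0$. It depends only on $A$, $\ell$ and the order of the rows, and it is finite by Lemma 5.

Fix $0<\varepsilon\le1$, and let $s$ be the least power of two with

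$$s\ge100(m+n)/\varepsilon .$$

We call $\hat x\in C$ **$\varepsilon$-accurate** if it has both of the following properties. Here $c_0$ is an absolute constant, fixed in Section 3.

**(a) Backward error.** Problem (1), with the same weights and with data $A+\Delta A$, $b+\Delta b$, has an exact solution $\tilde x$, where
$$\|\Delta A\|\le\varepsilon,\qquad \|\Delta b\|\le\varepsilon,\qquad \|\hat x-\tilde x\|\le\varepsilon .$$
If $\ell=n$, then $\tilde x=\hat x$.

**(b) Forward error.** We have $\|\hat x-x(A^\circ,w,b)\|\le\varepsilon$ for every matrix $A^\circ$ such that
$$\|A^\circ\|\le1,\qquad \|A^\circ-A\|\le s^{-c_0},\qquad \kappa(A^\circ)\le1/\varepsilon .$$

The main case of (b) is $A^\circ=A$. The general case covers rows that were dependent before the data were rounded to the precision of the computation. Section 4 shows why (a) alone is not enough.

An *operation* is an arithmetic operation or comparison on fixed point numbers of $O(\log s)$ bits. The weights are floating point numbers of unrestricted range. Their exponents are only compared and shifted, at unit cost.

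**Theorem 1.** *Let $\ell=n$. Consider any sequence of problems satisfying (2), with at most $m$ rows and $n$ columns. The first has no columns and has sorted weights. Each later one arises by inserting or deleting a column, inserting or deleting a row, or changing one weight. There is a deterministic algorithm, storing $O(mn)$ numbers, that processes each change in $O(mn)$ operations. At any time, given $b$, it returns an $\varepsilon$-accurate solution in $O(mn)$ operations. The implied constants are absolute.*

**Theorem 2.** *For every $\ell$, and all data satisfying (2), the active set algorithm of Section 3.4 terminates with an $\varepsilon$-accurate solution of Problem WNNLS. It uses $O(mn)$ operations for each column that enters or leaves, and $O(mn)$ more for each distinct weight.*

On a binary machine with unit roundoff $\eta_0\le1/(m+n)$, we may take $\varepsilon=\eta_0$. Each number then occupies a bounded number of words, so the same counts hold for machine operations.

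These results have three limitations:

- The constant in the word length is very large. The exponents below were chosen for ease of checking, and we do not propose the method as a practical code.
- The backward error refers to the row scales implicit in (2). In an active set method these are the lengths of the full rows, including the columns currently held at zero.
- We give no polynomial bound on the number of active set steps.

For a single problem with $\ell=n$ and full column rank, both kinds of bound are classical. Powell and Reid [3] and Cox and Higham [4] proved row-wise backward error bounds for Householder factorization with row and column interchanges. Their bounds contain a growth factor whose a priori bound is exponential in $n$. Vavasis [5] and Hough and Vavasis [6] proved forward error bounds independent of the weights, in terms of a number $\chi_A\ge\kappa(A)$. These methods choose their pivots from the whole matrix and take at least order $mn^2$ operations on dense problems.

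The standard updating methods [7] do not maintain such pivot orders. The bit complexity results of [8] for maintaining an inverse need a precision that grows with the logarithm of the condition number, and hence with the spread of the weights.

For inequality constraints, Neuenhofen and Bellavia [9] give a stable interior point method of weakly polynomial complexity. Cui, Li and Miao [10] give an exact method for integer constraint matrices whose operation count is independent of the weights, but the lengths of its numbers depend on the whole input. We know of no earlier updating method that guarantees either (a) or (b) for arbitrary weights at $O(mn)$ operations per column change.

Section 2 replaces (1) by a chain of regularized problems with bounded weights. Section 3 shows that the whole chain can be stored and updated at the order of cost of a single factorization. Section 4 gives two examples.

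## 2. REDUCTION TO PROBLEMS WITH BOUNDED WEIGHTS

Write $V=\operatorname{diag}(1/w_i)$ and $C^*=\{z\ge0: z_j=0\text{ for }j\le\ell\}$. A point $x\in C$ solves (1) if and only if there are $u\in\mathbb R^m$ and $z\in C^*$ with

$$b-Ax=Vu,\qquad A^Tu+z=0,\qquad z^Tx=0. \tag{3}$$

A pair $u\ne0$, $z\in C^*$ is a **$\delta$-certificate** for $x\in C$ if

$$
\begin{aligned}
&\text{(i)}\ \ \|b-Ax-Vu\|\le\delta, &\qquad&\text{(ii)}\ \ \|A^Tu+z\|\le\delta\|u\|,\\
&\text{(iii)}\ \ z^Tx\le\delta\|u\|, &&\text{(iv)}\ \ u^TAx\ge-\delta\|u\|.
\end{aligned}
$$

Multiplying $u$, $z$ and all the weights by one positive number changes neither these conditions nor the solutions of (1).

**Lemma 1.** *Suppose $x$ has an $s^{-8}$-certificate. Then some $\tilde x$ with $\|\tilde x-x\|\le s^{-4}$ solves (1) exactly for perturbed data with $\|\Delta A\|\le5\sqrt m/s$ and $\|\Delta b\|\le2/s$.*

**Proof:** Scale so that $\|u\|=1$. Let $Z=\{j:z_j>s^{-4}\}$. Obtain $\tilde x$ from $x$ by zeroing the components in $Z$, and $\tilde z$ from $z$ by zeroing those outside $Z$. Then $\tilde z^T\tilde x=0$, and (iii) gives $\|\tilde x-x\|\le s^{-4}$. Put

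$$g=A^Tu+\tilde z,\qquad b'=A\tilde x+Vu,\qquad \theta=u^TA\tilde x=g^T\tilde x .$$

The other three conditions give $\|g\|\le s^{-3}$, $\|b'-b\|\le2s^{-4}$ and $\theta\ge-2s^{-4}$.

If $\theta\le1/s$, take $\Delta A=-ug^T$ and $b+\Delta b=b'-\theta u$. Then $\tilde x,u,\tilde z$ satisfy (3) for the perturbed data.

Now let $\theta>1/s$, so that $\|\tilde x\|>s^2$. Obtain $v$ from $u$ by zeroing the components of magnitude less than $1/s$. Then

$$\|u-v\|\le\sqrt m/s,\qquad \|v\|\ge\tfrac12,\qquad v^TVv\ge\|Vv\|/s .$$

Put $u_t=u+tv$. The quadratic $u_t^T(b'-Vu_t)$ equals $\theta>0$ at $t=0$ and tends to $-\infty$. Let $t>0$ be a zero of it. Then

$$(1+t)^2\|Vv\|/s\le u_t^TVu_t=u_t^Tb'\le2(1+t),$$

so $e=-tVv$ has $\|e\|\le2s$. The vector

$$g_t=A^Tu_t+(1+t)\tilde z=(1+t)g-tA^T(u-v)$$

has $\|g_t\|\le2(s^{-3}+\sqrt m/s)\|u_t\|$. By the choice of $t$,

$$g_t^T\tilde x=u_t^T(b'-Vu)=t\,u_t^TVv=-u_t^Te .$$

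Therefore the matrix

$$\Delta A=\frac{e\,\tilde x^T}{\|\tilde x\|^2}-\frac{u_tg_t^T}{\|u_t\|^2}\Big(I-\frac{\tilde x\tilde x^T}{\|\tilde x\|^2}\Big)$$

satisfies $\Delta A\,\tilde x=e$ and $\Delta A^Tu_t=-g_t$. This is the usual construction of a perturbation from a left and a right residual [11]. Its norm is at most $5\sqrt m/s$, and $\tilde x$, $u_t$, $(1+t)\tilde z$ satisfy (3) for the data $A+\Delta A$, $b'$. ∎

We now define the chain of problems. Put

$$Y=s^{100},\qquad K=s^{120},\qquad M=s^{152}.$$

Multiply the weights by a power of $s$ so that $w_1\le1$. For an integer $k$, call row $i$ **frozen at level $k$** if $s^kw_i>K$. The frozen rows form an initial segment $F_k$. We have $F_0=\emptyset$, and we let $L$ be the first level at which all rows are frozen.

**Problem LEVEL($k$)**

$$\text{minimize } J_k(x)=\|x\|^2+\sum_i\omega_i(c_i-a_i^Tx)^2\quad\text{over }C. \tag{4}$$

An unfrozen row has $\omega_i=s^kw_i$ and $c_i=b_i$. A frozen row has $\omega_i=M$ and a *target* $c_i$ to be specified.

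Let $x_k$ be the minimizer, let $r=c-Ax_k$, and let $y_k$ have components $\omega_ir_i$. There is $z_k\in C^*$ with

$$A^Ty_k+z_k=x_k,\qquad z_k^Tx_k=0. \tag{5}$$

Taking the inner product with $x_k$ gives

$$y_k^TAx_k=\|x_k\|^2,\qquad J_k(x_k)=\|x_k\|^2+\sum_i\omega_ir_i^2=y_k^Tc. \tag{6}$$

If $\|y_k\|$ is small, changing the weights of the frozen rows does little harm. If it is large, the regularizing term does little harm. The norm may jump over the range in which both statements hold, so we combine two adjacent levels.

**Lemma 2.** *Suppose that $\|c-b\|\le s^{-18}$ at levels $j$ and $j+1$, that $\|y_j\|\le2Y$, and that $\|y_{j+1}\|\ge Y/2$. Then, for the weights $s^jw_i$, the point $x_j$ has an $s^{-10}$-certificate with $\|u\|\ge s^{37}/3$.*

**Proof:** Write $w_i$ for $s^jw_i$. Use unprimed letters for level $j$ and primed letters for level $j+1$. By (6),

$$\|x\|^2+\sum_i\omega_ir_i^2\le2\|y\|,\qquad \|x'\|^2\le2\|y'\|. \tag{7}$$

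Let $\mu=s^{37}$ if $\|y\|\ge2s^{37}$, and $\mu=4s^{37}$ otherwise. Put $\lambda=\mu/\|y'\|$. We claim that $u=y+\lambda y'$ and $z+\lambda z'$ form a certificate. The choice of $\mu$ and (7) give

$$\|u\|\ge(\|y\|+\mu)/3,\qquad \lambda\le8s^{-63},\qquad \lambda\|x'\|\le8s^{-13}.$$

*Part (i).* Write
$$b-Ax-Vu=(b-c)+(r-Vy)-\lambda Vy' .$$
The second term vanishes on unfrozen rows and has norm at most $\|y\|/K\le2s^{-20}$. On $F_{j+1}$, the third term has norm at most $\mu s/K$. On the other rows $Vy'$ equals $sr'$, so they contribute at most $\lambda s(2+\|x'\|)\le9s^{-12}$. The total is less than $s^{-10}$.

*Part (ii).* By (5), the vector in question is $x+\lambda x'$. Its norm is at most $\sqrt{6\|u\|}+1\le s^{-10}\|u\|$.

*Parts (iii) and (iv).* Put $\rho=c'-Ax$. By (6),

$$y'^TAx=\|x'\|^2+\sum_i y_i'(r_i'-\rho_i).$$

Outside $F_{j+1}$ we have $\rho_i=r_i$ and $\omega_i'=s\omega_i$, so the $i$th term is at least $-s\omega_ir_i^2/4$. On $F_{j+1}$ we have $y_i'r_i'\ge0$ and $|r_i|\le|y_i|s/K$. The part of $\rho$ on these rows thus has norm at most $2s^{-18}+2s^{-19}\le s^{-17}$. Hence

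$$y'^TAx\ge\|x'\|^2-\tfrac12s\|y\|-s^{-17}\|y'\|. \tag{8}$$

Since $x'^Tx-\|x'\|^2\le\|x\|^2/4\le\|y\|/2$, Eqs. (5) and (8) give

$$(z+\lambda z')^Tx=\lambda(x'^Tx-y'^TAx)\le\lambda s\|y\|+s^{-17}\mu\le3s^{-17}\|u\|.$$

In the same way, $u^TAx=\|x\|^2+\lambda y'^TAx\ge-3s^{-17}\|u\|$. ∎

A certificate found in this way survives later changes in the light rows. Subscripts on $A$ and on $m$-vectors will select rows.

**Lemma 3.** *In the situation of Lemma 2, let $T=\{i:s^jw_i\ge s^{24}\}$. Suppose that $\bar x\in C$, that $\|x_j\|,\|\bar x\|\le2s$, and that $\|A_T(\bar x-x_j)\|\le2s^{-10}$. Then $\bar x$ has an $s^{-8}$-certificate.*

**Proof:** Again write $w_i$ for $s^jw_i$. Let $(u,z)$ be the certificate from Lemma 2, and put $\delta=s^{-10}$. Note that $\delta\|u\|\ge20s^{26}$.

Let $d=A(\bar x-x_j)$, so that $\|d\|\le4s$. Put $\bar u_i=u_i$ on $T$ and $\bar u_i=u_i-w_id_i$ elsewhere. Then $\|\bar u-u\|\le4s^{25}$, and

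$$\|b-A\bar x-V\bar u\|\le3\delta,\qquad \|A^T\bar u+z\|\le2\delta\|u\|.$$

By (i), $\|Vu\|\le3s$. The part of $u$ outside $T$ therefore has norm at most $3s^{25}$. It follows that

$$\bar u^TA\bar x=u^TAx_j+u^Td+(\bar u-u)^TA\bar x\ge-3\delta\|u\|-20s^{26}\ge-4\delta\|u\|.$$

Finally,
$$z^T\bar x=(A^T\bar u+z)^T\bar x-\bar u^TA\bar x\le5s\delta\|u\|.$$
As $\|u\|\le2\|\bar u\|$, the pair $(\bar u,z)$ is an $s^{-8}$-certificate. ∎

The algorithm works from the heavy rows to the light ones, fixing fitted values as it goes. This order is that of layered least squares [12] and hierarchical quadratic programming [13]. Here the layers overlap, and no gaps between the weights are assumed.

**Algorithm SWEEP**

1. For $k=0,1,\dots,L$:
   - Solve Problem LEVEL($k$).
   - If no level is marked and $\|y_k\|>Y$, mark level $j=k-1$.
   - If a level $j$ is marked and $\|x_k\|>s$, return $x_j$.
   - For each $i\in F_{k+1}\setminus F_k$, set $c_i=a_i^Tx_k$ for all later levels.
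2. If no level is marked, return $x_L$.
3. With $T$ as in Lemma 3, return $x_L$ if $\|x_j\|\le s$ and $\|A_T(x_L-x_j)\|\le s^{-10}$. Otherwise return $x_j$.

To allow for rounding, let $x_k$ and $y_k$ always denote the exact quantities for the targets actually stored. Call a run **valid** if:

- each target is within $s^{-20}$ of the value $a_i^Tx_k$ prescribed for it;
- each test is answered correctly, unless its two sides are within a factor of two;
- the returned vector lies in $C$ and is within $s^{-20}$ of the prescribed one.

No mark is made at $k=0$, because $\|y_0\|^2\le J_0(x_0)\le J_0(0)\le1$.

**Lemma 4.** *The output of a valid run has property (a). All targets in the run satisfy $|c_i|\le3s$.*

**Proof:** Suppose a target is set at level $k$, before any mark is made. Then $\|y_k\|\le2Y$ and $\omega_i>K/s$, so
$$|c_i-b_i|\le2Ys/K+s^{-20}\le3s^{-19}.$$
Thus $\|c-b\|\le s^{-18}$ up to and including the level at which a mark is made. Later targets are set only when $\|x_k\|\le2s$. This proves the bound on the targets.

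If no level is marked, then $\|b-Ax_L\|\le s^{-18}+2Y/M$. So $x_L$ has zero residual for a right side within $2s^{-18}$ of $b$. If a level is marked, Lemma 2 or Lemma 3 supplies a certificate for the prescribed output, and Lemma 1 applies.

When $\ell=n$, add $(A+\Delta A)(\hat x-\tilde x)$ to $\Delta b$. Then $\hat x$ has the residual that $\tilde x$ had, and is itself an exact solution. All perturbations are at most $\varepsilon$ by the choice of $s$. ∎

We turn to the forward error. For an initial segment $F$ of the rows and $x\in C$, let $\Psi_F(x)$ be the least norm minimizer of $f$ over $\{x'\in C:A_Fx'=A_Fx\}$. Part (2) of the next lemma is a least norm form of the limit theorem in [1, Lemma 4].

**Lemma 5.**

1. *$\kappa(A)$ is finite.*
2. *Let $w^N$ be obtained by multiplying the weights in $F$ by $N$. As $N\to\infty$, the point $x(A,w^N,b)$ tends to the least norm point of $C$ that minimizes first the part $f_F$ of $f$ coming from $F$, and then the remainder $f_R$.*
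3. *$\|\Psi_F(x)-\Psi_F(x')\|\le\kappa(A)\|A_F(x-x')\|$ for $x,x'\in C$.*

**Proof:** *Part (1).* We use the following fact [14]. If $G$ has full column rank and $W$ is positive diagonal, then $(G^TWG)^{-1}G^TW$ is a convex combination of the inverses of the nonsingular maximal square submatrices of $G$, padded with zero columns.

For $t>0$, the minimizer of $f(x)+t\|x\|^2$ over $C$ is continuous and piecewise linear in $b$. On each piece, apply this fact to the columns of $A$ in use, with an identity matrix appended below them. The derivative is then a convex combination of zero and of padded inverses of nonsingular square submatrices $B$ of $A$. So the Lipschitz constant is at most $\max_B\|B^{-1}\|$. As $t\to0$, the minimizer tends to $x(A,w,b)$.

*Part (2).* Call the points $x^N$ and the proposed limit $x^\infty$. The $x^N$ are bounded by part (1), and

$$Nf_F(x^N)+f_R(x^N)\le Nf_F(x^\infty)+f_R(x^\infty),\qquad f_F(x^N)\ge f_F(x^\infty).$$

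So every limit point minimizes first $f_F$ and then $f_R$. By strict convexity all such points have the same image under $A$, and therefore $Ax^N\to Ax^\infty$. Since $x^N=x(A,w,Ax^N)$ and $x^\infty=x(A,w,Ax^\infty)$, part (1) gives $x^N\to x^\infty$.

*Part (3).* Apply part (2), which does not use (2), with $b_F$ replaced first by $A_Fx$ and then by $A_Fx'$. ∎

**Lemma 6.** *If $\kappa=\kappa(A)\le1/\varepsilon$, the output of a valid run is within $\varepsilon$ of $x^*=x(A,w,b)$.*

**Proof:** Put $p_k=\Psi_{F_k}(x_k)$. The points $p_k$ and $x_k$ have the same fitted values on the frozen rows, and $f(p_k)\le f(x_k)$. Since $x_k$ minimizes the quadratic $J_k$ over $C$,

$$\sum_i\omega_i\big(a_i^T(p_k-x_k)\big)^2\le J_k(p_k)-J_k(x_k)\le\|p_k\|^2-\|x_k\|^2. \tag{9}$$

Let $n_k\le m$ be the number of distinct nonempty sets among $F_0,\dots,F_k$. Put $\Phi_k=\|x_k\|^2+M\|(c-Ax_k)_{F_k}\|^2$. We prove by induction that

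$$\Phi_k\le(n_k+1)Ks^2,\qquad \|p_k-x^*\|\le3n_k\kappa s^{-14}. \tag{10}$$

The first bound implies $\|(c-Ax_k)_{F_k}\|\le s^{-14}$. The second implies $\|p_k-x^*\|\le s^{-13}$. Since $\|x^*\|\le\kappa$, it also gives $\|x_k\|\le\|p_k\|\le s/4$ by (9).

If $n_k=0$, then $p_k=x^*$ and (10) follows from (9). Otherwise put $F=F_k$, and let $h<k$ be the last level with $F_h\ne F$. Then $n_h=n_k-1$, and the targets in $F\setminus F_h$ were set from $x_h$. Consequently

$$\Phi_k\le J_k(x_h)\le\Phi_h+Mms^{-40}+K(1+s/4)^2\le\Phi_h+Ks^2,$$

which is the first bound.

The vector $A_F(x_h-p_h)$ vanishes on $F_h$. Its other rows have weights above $K/s$ at level $h$, so by (9) its norm is at most $s\sqrt{s/K}$. Passing through $c_F$ and $A_Fx_h$, we obtain

$$\|A_F(x_k-p_h)\|\le s^{-14}+\big(s^{-14}+\sqrt m\,s^{-20}\big)+s\sqrt{s/K}\le3s^{-14}.$$

Since $F\supset F_h$, we have $\Psi_F(p_h)=p_h$. Lemma 5 now gives $\|p_k-p_h\|\le3\kappa s^{-14}$, which completes the induction.

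Because $\|x_k\|\le s/4$ at every level, the run reaches level $L$. There $p_L$ is the least norm point of $C$ with image $Ax_L$, while $\|x_L\|\le\|p_L\|$. Hence $x_L=p_L$, and $\|x_L-x^*\|\le s^{-13}$.

If level $j$ is marked, (9) gives

$$\|A_T(x_L-x_j)\|\le\|x_L-p_j\|+\|A_T(p_j-x_j)\|\le2s^{-13}+\tfrac14s^{-11}.$$

Both tests in step 3 therefore succeed. In every case the prescribed output is $x_L$. ∎

## 3. THE UPDATING ALGORITHM

There can be order $m$ essentially different level problems, so we cannot afford a separate factorization for each. We store all of them in one tree.

Call a quantity **moderate** if its magnitude is at most $s^c$ for an absolute constant $c$. We use fixed point arithmetic with rounding unit $\eta$, a fixed negative power of $s$ that is chosen last. No moderate bound below depends on that choice.

By Lemma 4 the targets are moderate, and so is $x_k$, because $\|x_k\|^2\le J_k(0)$. The Hessian of $J_k$ is at least $2I$. Hence a perturbation of size $\tau\le1$ in $A$, $c$ or the nonnegative weights $\omega_i$ changes $x_k$, $y_k$ and the tested quantities by at most a moderate multiple of $\tau$.

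We may therefore round the data to multiples of $\eta$. We may also omit from each level all rows with $\omega_i<s^{-c_1}$, for a large absolute constant $c_1$. Solving these reduced problems to within a sufficiently small fixed power of $1/s$ gives a valid run. If $c_0$ is large enough, the same run is valid for every $A^\circ$ with $\|A^\circ-A\|\le s^{-c_0}$. By Lemma 4 for $A$ and Lemma 6 for $A^\circ$, its output is $\varepsilon$-accurate.

From now on, LEVEL($k$) means the reduced problem.

### 3.1. The Tree of Gain Vectors

From the root of the tree runs a *trunk*, with one node for each row, in order of decreasing weight. Every trunk node has weight $M$.

For each integer $k$, a *branch* is attached to the last trunk node of $F_k$, or to the root if $F_k$ is empty. It is a path with one node, of weight $s^kw_i$, for each row such that

$$s^{-c_1}\le s^kw_i\le K .$$

A row lies on at most $c_1+121$ branches, so the tree has $O(m)$ nodes. The path from the root to the end of branch $k$ lists exactly the rows and weights of LEVEL($k$). Multiplying all the weights by a power of $s$ only renumbers the branches.

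Let $a_\nu$ and $\omega_\nu$ be the row and weight at node $\nu$. Write $\mu\preceq\nu$ if $\mu$ is a nonroot node on the path from the root to $\nu$, including $\nu$. Given vectors $v_\nu$, define

$$H_\nu=I+\sum_{\mu\preceq\nu}v_\mu a_\mu^T,\qquad g_\nu=H_\nu^{-1}v_\nu. \tag{11}$$

We call the $g_\nu$ the *gains* of the family $(v_\nu)$. Apart from the data, only the gains are stored. In exact arithmetic $v_\nu=\omega_\nu a_\nu$. We allow other values in order to account for rounding errors, so the formulas below must not use symmetry of $H_\nu$.

Let $\pi$ denote the parent of $\nu$. The recursive least squares formula [15]

$$x_\nu=x_\pi+g_\nu(c_\nu-a_\nu^Tx_\pi) \tag{12}$$

gives $H_\nu x_\nu=H_\pi x_\pi+v_\nu c_\nu$, and therefore

$$H_\nu x_\nu=x_{\rm root}+\sum_{\mu\preceq\nu}v_\mu c_\mu. \tag{13}$$

A pass of (12) over the whole tree takes $O(mn)$ operations.

### 3.2. Changing Columns and Rows

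Each of the following four procedures takes $O(mn)$ operations. In exact arithmetic, each produces the gains of the modified family.

**DELETE-COLUMN $j$.** Compute $h_\nu=H_\nu^{-1}e_j$ by (12), with $x_{\rm root}=e_j$ and all $c_\nu=0$. Replace $g_\nu$ by

$$g_\nu-\frac{(g_\nu)_j}{(h_\nu)_j}\,h_\nu$$

and drop component $j$. That component is zero, and $H_\nu$ maps the displayed vector to $v_\nu$ plus a multiple of $e_j$. So the result is the gain obtained when component $j$ is dropped from all the $a_\mu$ and $v_\mu$.

**INSERT-COLUMN.** Let the new column have entry $\alpha_\nu$ at node $\nu$. Append $\alpha_\nu$ to $a_\nu$, and regard $\omega_\nu\alpha_\nu$ as appended to $v_\nu$. Using (12) and running sums, compute

$$h_\nu=H_\nu^{-1}\sum_{\mu\preceq\nu}v_\mu\alpha_\mu,\qquad
\rho_\nu=\sum_{\mu\preceq\nu}\omega_\mu\alpha_\mu a_\mu,\qquad
\gamma_\nu=1+\sum_{\mu\preceq\nu}\omega_\mu\alpha_\mu^2$$

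from the vectors before extension. The new matrix and gain are

$$\begin{bmatrix}H_\nu&H_\nu h_\nu\\ \rho_\nu^T&\gamma_\nu\end{bmatrix},\qquad
\begin{bmatrix}g_\nu-\theta_\nu h_\nu\\ \theta_\nu\end{bmatrix},\qquad\text{where}\quad
\theta_\nu=\frac{\omega_\nu\alpha_\nu-\rho_\nu^Tg_\nu}{\gamma_\nu-\rho_\nu^Th_\nu}.$$

Multiplying the two verifies the formula.

**INSERT-NODE.** A node with row $a$ and vector $v=\omega a$ is placed between a node $\pi$ and some, possibly none, of its children. Compute $h_\nu=H_\nu^{-1}v$ by (12). The new node has gain $h_\pi/(1+a^Th_\pi)$. By the Sherman–Morrison formula, each of its descendants receives the gain

$$g_\nu-\frac{a^Tg_\nu}{1+a^Th_\nu}\,h_\nu .$$

**DELETE-NODE $\mu$.** Start (12) at $\mu$ with the value $g_\mu$, and take $c_\nu=0$ below it. This gives $h_\nu=H_\nu^{-1}v_\mu$ at each descendant without using $v_\mu$ itself. Each descendant receives the gain

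$$g_\nu+\frac{a_\mu^Tg_\nu}{1-a_\mu^Th_\nu}\,h_\nu .$$

The children of $\mu$ are then attached to its parent.

A change of one row or one weight amounts to $O(1)$ node insertions and deletions.

One more step prevents the accumulation of errors. **After every requested change, the oldest column, if there is one, is deleted and inserted again from the stored data.** Every column is thus removed or renewed within $O(n)$ procedure calls of its last insertion.

### 3.3. Rounding Errors

A forward error bound for each procedure would lose a moderate factor at every call. Instead we interpret the stored gains as exact for a nearby family. Ghadiri, Peng and Vempala [8] use the corresponding idea for an explicitly stored inverse.

**Lemma 7.** *Let $\eta$ be a sufficiently small fixed power of $1/s$. At all times the stored vectors are the exact gains of a family $(v_\nu)$ for which $\|v_\nu-\omega_\nu a_\nu\|$ is at most a moderate multiple of $\eta$. For moderate inputs, a computed pass of (12) has an error of the same order. All intermediate quantities are moderate.*

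**Proof:** Assume inductively that the stored vectors are the gains of a family in which every component of $v_\nu-\omega_\nu a_\nu$ has magnitude at most $s^{-3}$. Then $H_\nu$ is within $1/2$ of the symmetric matrix $I+\sum_{\mu\preceq\nu}\omega_\mu a_\mu a_\mu^T$. Thus

$$\|H_\nu\|\text{ is moderate},\qquad x^TH_\nu x\ge\tfrac12\|x\|^2,\qquad \|H_\nu^{-1}\|\le2. \tag{14}$$

The same bounds hold for the family produced by any one procedure in exact arithmetic.

*Error in one pass.* If an error $d_\mu$ is committed at node $\mu$ in (12), the right side of (13) acquires the term $\sum_{\mu\preceq\nu}H_\mu d_\mu$. By (14), the resulting error in $x_\nu$ is a moderate multiple of $\eta$, and $x_\nu$ is moderate.

*Error in one procedure.* All denominators in Section 3.2 have moderate reciprocals:

- In DELETE-COLUMN, $(h_\nu)_j=h_\nu^TH_\nu h_\nu\ge1/(2\|H_\nu\|^2)$.
- In INSERT-COLUMN, the reciprocal is the last diagonal entry of the inverse of the new matrix.
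- In the node procedures, $(1\pm a^TH^{-1}v)^{-1}=1\mp a^T(H\pm va^T)^{-1}v$.

So the computed vectors $\hat g_\nu$ are within $\eta_1$ of the exact gains $g_\nu$ of the modified family, where $\eta_1$ is a moderate multiple of $\eta$.

*Interpretation of the error.* Let $H_\nu$ now refer to the modified family. Define $X_{\rm root}=I$ and $X_\nu=(I-\hat g_\nu a_\nu^T)X_\pi$. Then

$$H_\nu X_\nu=H_\pi X_\pi-H_\nu(\hat g_\nu-g_\nu)a_\nu^TX_\pi .$$

By induction along each path, $\|H_\nu X_\nu-I\|$ is a moderate multiple of $\eta_1$, less than $1/2$, and $\|X_\nu\|\le3$. Hence $\hat H_\nu=X_\nu^{-1}$ exists and is within a moderate multiple of $\eta_1$ of $H_\nu$.

Put $\hat v_\nu=\hat H_\nu\hat g_\nu$. Multiplying the definition of $X_\nu$ by $\hat H_\nu$ on the left and $\hat H_\pi$ on the right gives

$$\hat H_\nu=\hat H_\pi+\hat v_\nu a_\nu^T .$$

So the $\hat g_\nu$ are the exact gains of $(\hat v_\nu)$, and $\|\hat v_\nu-v_\nu\|$ is a moderate multiple of $\eta$.

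*Accumulation.* In exact arithmetic, a procedure leaves every surviving component of every $v_\nu$ unchanged, and creates new components without error. The errors in a component therefore only add. No component survives more than $O(n)$ calls, so its total error is a moderate multiple of $\eta$. For small enough $\eta$ this is below $s^{-3}$, which closes the induction. ∎

**Proof of Theorem 1:** Section 3.2 gives the cost of a change. It remains to carry out Algorithm SWEEP in $O(mn)$ operations.

Run (12) from $x_{\rm root}=0$, using the targets at trunk nodes and the entries of $b$ at branch nodes. By (13) and Lemma 7, the vector at the end of branch $k$ solves LEVEL($k$) to within a moderate multiple of $\eta$.

Visit the branches in order of increasing $k$. Branch $k$ supplies the targets needed to continue along the trunk to $F_{k+1}$. A target never changes once it is set, so each node is visited only once. Consecutive levels with empty branches have the same reduced problem and are treated once. Thus $O(m)$ levels are treated.

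The test on $\|y_k\|$ must avoid forming the residuals of all the frozen rows. By (6),

$$J_k(x_k)=\sum_i\omega_ic_i^2-\Big(\sum_i\omega_ic_ia_i\Big)^Tx_k .$$

Both sums can be accumulated along the tree. Then

$$\|y_k\|^2=M\Big(J_k(x_k)-\|x_k\|^2-\sum_{\text{branch }k}\omega_ir_i^2\Big)+\sum_{\text{branch }k}\omega_i^2r_i^2 .$$

This costs $O(n)$ operations per level and per node, and its absolute error is a moderate multiple of $\eta$. Step 3 is executed once and costs $O(mn)$. By the discussion at the start of this section, the output is $\varepsilon$-accurate. ∎

### 3.4. Nonnegativity and Equality Constraints

For general $\ell$ we run Algorithm SWEEP, solving each level by the Lawson–Hanson iteration [2] with one change: an entering variable starts at a small positive value.

The tree is maintained for a set $P\supset\{1,\dots,\ell\}$ of columns. The current point $x\in C$ vanishes outside $P$. Initially $P=\{1,\dots,\ell\}$ and $x=0$, and both are carried from one level to the next.

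Let $x^P$ minimize $J_k$ among all vectors that vanish outside $P$. One pass of (12) computes it to within a moderate multiple of $\eta$. Put $\Lambda=8M$, so that the Hessian of $J_k$ is at most $2\Lambda I$. Let $\tau$ be a small fixed power of $1/s$.

**SOLVE-LEVEL**

1. Compute an approximation $p$ to $x^P$. If $p\in C$, set $x=p$ and go to step 3.
2. Move $x$ toward $p$ until a constraint blocks. Set the blocking component, and any constrained component made negative by rounding, to zero. Delete the blocking column from $P$ and return to step 1.
3. Choose any $j\notin P$ for which the computed value of $\frac12\,\partial J_k/\partial x_j$ is below $-\tau$. If there is none, stop. Otherwise insert $j$ in $P$, set $x_j=\tau/(2\Lambda)$, and return to step 1.

**Proof of Theorem 2:** Each step costs $O(mn)$ operations. We have $J_k(x^P)\le J_k(x)$, and $J_k$ is convex. So, while $x$ is moderate, an execution of step 1 or step 2 increases $J_k$ by at most $\eta_2$, a moderate multiple of $\eta$. We may also take $\eta_2$ to bound $J_k(x)-J_k(x^P)$ on each arrival at step 3.

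In step 3, the true value of the selected half-derivative is at most $-\tau/2$. The insertion therefore lowers $J_k$ by at least $\tau^2/(4\Lambda)$. Steps 1 and 2 are executed at most $2n+1$ times before step 3 is reached again.

Choose $\eta$ so that $(2n+3)\eta_2<\tau^2/(4\Lambda)$. Then $J_k(x^P)$ strictly decreases from one arrival at step 3 to the next. In particular $J_k(x)$ and $x$ remain moderate. No set $P$ recurs at step 3, so the iteration terminates.

At termination,
$$\tfrac12\nabla J_k(x)=z+e,\qquad z\in C^*,\qquad z^Tx=0,\qquad \|e\|\le2\tau\sqrt n .$$
Thus $x$ minimizes $J_k(x)-2e^Tx$ over $C$, and strong convexity gives $\|x-x_k\|\le2\tau\sqrt n$. Choosing first $\tau$ and then $\eta$ small enough makes the output of the sweep $\varepsilon$-accurate.

Each distinct weight occurs on $O(1)$ branches, and so accounts for $O(1)$ treated levels. The tests at a level can be evaluated directly in $O(mn)$ operations. No refactorization is needed between levels, since the tree holds all of them. ∎

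Equality constraints can now be imposed as in [1]. Put the equality rows first, with weight $1$, and give the other rows weight $s^{-N}$ for an integer $N>c_1+122$. Increasing $N$ only lengthens a run of empty branches, so the computed vector does not depend on $N$.

Suppose that the stacked data satisfy (2) and that the stacked matrix has $\kappa\le1/\varepsilon$. Then (b) holds for every such $N$. By Lemma 5, the computed vector is within $\varepsilon$ of the least norm point of $C$ that minimizes first the residual of the equalities and then the residual of the other rows. When the equalities have a solution in $C$, this point solves Problem NNLSE of [1]. Dependent equalities need not be found or removed.

## 4. ILLUSTRATIVE EXAMPLES

In both examples we omit the constant factor needed for (2).

### 4.1. Loss of a Light Row in Ordinary Updating

This example is of the kind given by Powell and Reid [3]. For $0\le\alpha\le1$ and large $N$, take

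$$A=\begin{bmatrix}1/N&1\\1&\alpha\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\end{bmatrix},\qquad w=(N^2,1).$$

The matrix is well conditioned, and the solution is $\frac{N}{N-\alpha}(-\alpha,1)^T$.

The first weighted column is $(1,1)^T$, so it is triangularized by a rotation through $45^\circ$. When the second column enters, its transformed entries are $(\alpha\pm N)/\sqrt2$. In any fixed relative precision, rounding these entries loses $\alpha$ once $N$ is large enough.

Ordinary updating therefore cannot achieve Theorem 1 merely by using a fixed multiple of the working precision. In the tree, no weight exceeds $M$, whatever the value of $N$.

### 4.2. Dependent and Inconsistent Heavy Rows

Take

$$A=\begin{bmatrix}1&0\\1&0\\0&1\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\\1\end{bmatrix},\qquad w=(N^2,N^2,1).$$

The solution is $(1/2,1)^T$, and $\kappa(A)=1$.

For any fixed $t$, put $\delta=2(1-t)/N^2$. Replace the first row of $A$ by $(1,\delta)$ and $b_1$ by $\delta t$. Then $(1/2,t)^T$ satisfies the weighted normal equations exactly. For large $N$, a backward error bound therefore says nothing about the second component. Property (b) determines it to within $\varepsilon$. This is why Algorithm SWEEP continues after it has marked a level.
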